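# Probability Inequalities for the Total in Stratified and Unequal Probability Sampling Without Replacement

Claude

*Autonomous unpublished manuscript*

A lower confidence bound is constructed for the total of a finite list of nonnegative numbers. Its level is guaranteed for every list and every sample size. This holds under stratified random sampling with arbitrary strata and, with an auxiliary randomization, under Poisson, rejective, Sampford and order sampling. The last class includes successive sampling with probabilities proportional to size. If an upper limit for the values is known, a two-sided interval results.

Under regularity conditions the guarantee costs nothing to first order. Subject to a Liapounov condition, the stratified bound agrees with Neyman's normal-theory bound, finite population corrections included, even with only two units drawn per stratum. For rejective, Sampford, successive and Pareto sampling, suppose the nominal inclusion probabilities are of a common order and bounded away from one. Then, in nondegenerate models of bounded independent values with continuous regression, the interval attains the length given by the Godambe–Joshi variance, and no valid interval is asymptotically shorter.

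The proof lets the sample drift toward larger values and conditions on the way it enters the critical region. For simple random sampling it also gives a closed-form inequality that combines Serfling's sampling fraction, a sample variance and the normal quantile.

## 1. Introduction and key results

Consider a list of nonnegative values $x_1,\dots,x_N$, such as the balances of accounts or the outputs of firms. Its total $T$ is to be bounded from a sample $A$ drawn without replacement. Suppose first that the list is divided into strata of sizes $N_k$, and that $A$ is the union of independent simple random samples $A_k$ of sizes $n_k$, $0\le n_k\le N_k$. Let $\bar x_k$, $s_k^2$ and $b_k$ be the mean, variance (divisor $n_k-1$) and maximum of the values in $A_k$, and put

$$\hat T=\sum_{n_k\ge1}N_k\bar x_k,\qquad \hat\sigma^2=\sum_{n_k\ge2}N_k^2\Big(1-\frac{n_k}{N_k}\Big)\frac{s_k^2}{n_k}.\tag{1.1}$$

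Since Neyman (1934), the customary lower bound has been $\hat T-z_\alpha\hat\sigma$, where $1-\Phi(z_\alpha)=\alpha$. Its level is only approximate and can be badly wrong. The inequalities of Hoeffding (1963) and Serfling (1974) guarantee the level, but at fixed $\alpha$ they lose a constant factor in the margin, however large the sample. Serfling brought the sampling fraction into such inequalities and asked that the variance be brought in too. Our aim is to obtain the normal-theory margin itself, with a guaranteed level, for stratified and unequal probability designs.

Call stratum $k$ *proper* if $0<n_k<N_k$, and write

$$g(u,x,\theta)=\Big(1+\frac{e^{ux}-1}{\theta}\Big)^+ .$$

For a proper stratum and $i\in A_k$ define, with the sample held fixed,

$$M_k(u)=E\prod_{j\in A_k}g(u,x_j,\theta),\qquad \theta\sim\text{Beta}(n_k+1,\,N_k-n_k),$$

$$M_{k,i}(u)=E\Big[1\{g(u,x_i,\theta)>0\}\prod_{j\in A_k\setminus\{i\}}g(u,x_j,\theta)\Big],\qquad \theta\sim\text{Beta}(n_k,\,N_k-n_k+1).$$

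For the other strata let $M_k(u)=\exp(u\sum_{A_k}x_j)$. One may think of $M_k(u)$ as an estimate of $e^{uT_k}$, where $T_k$ is the stratum total. Put $F_i=M_{k,i}\prod_{l\ne k}M_l$ and

$$Y_i(t)=\int_{-\infty}^0e^{-ut}F_i(u)\,du,\qquad Z_i(t)=\int_0^\infty e^{-ut}F_i(u)\,du,\qquad K(t)=\max_i\frac{Y_i(t)}{Y_i(t)+Z_i(t)}.\tag{1.2}$$

The maximum is over the sampled units of proper strata. The ratio is read as 1 if $Y_i=\infty$, and as 0 if only $Z_i=\infty$. If no stratum is proper, let $K(t)=1\{t\ge\sum_Ax_j\}$. The proposed lower bound is

$$L_\alpha=\sup\{t:K(t)\le\alpha\}.$$

The general results of Sections 2 and 3 have the following consequences.

**COROLLARY 1.1.** *For every nonnegative list, every stratification and allocation, and $0<\alpha<1$,*

$$P[L_\alpha>T]\le P[K(T)\le\alpha]\le\alpha.\tag{1.3}$$

**COROLLARY 1.2.** *Let $c_k=N_kb_k/n_k$. Along any sequence of samples with all $n_k\ge2$, $\hat\sigma>0$ and $\sum_{k\text{ proper}}n_k(c_k/\hat\sigma)^{5/2}\to0$, we have, for fixed $\alpha$,*

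$$L_\alpha=\hat T-(z_\alpha+o(1))\hat\sigma.\tag{1.4}$$

The number of strata is unrestricted, and no single stratum need be large. If the values are known to lie in $[0,b]$, apply $L_\alpha$ to the list $b-x_j$ and subtract the result from $Nb$. This gives an upper bound $U_\alpha$, and $[L_{\alpha/2},U_{\alpha/2}]$ covers $T$ with probability at least $1-\alpha$.

We turn to unequal probabilities. Say that a design is of *Poisson type* if there is an observed, possibly random, vector $\pi\in[0,1]^N$ with the following property. Given $\pi$ and the numbers of units drawn from the strata of the design (there may be only one),

$$P[A=a]\ \propto\ \prod_{j\in a}\pi_j\prod_{j\notin a}(1-\pi_j)\tag{1.5}$$

among the sets $a$ having those numbers.

For such a design we create strata after sampling. Fix $\delta>0$ and the grid consisting of $0$ and the numbers $(1+\delta)^{-r}$, $r=0,1,\dots$. Let $\nu_j$ be the distribution with mean $\pi_j$ on the two grid points enclosing $\pi_j$, or the point mass at $\pi_j$ if that is a grid point. Draw $p_1,\dots,p_N$ independently, with

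$$P[p_j=p\mid\pi,A]=\begin{cases}\nu_j(p)\,p/\pi_j,&j\in A,\\ \nu_j(p)(1-p)/(1-\pi_j),&j\notin A.\end{cases}\tag{1.6}$$

If covariates $\xi_j\in[0,1]^d$ are known for all units, cut $[0,1]^d$ into cubes of side $1/\lceil1/\delta\rceil$. Units that share a design stratum, a value of $p_j$ and a cube form a *cell*. Compute $L_\alpha$ and $U_\alpha$ with the cells as strata.

The next condition, on a sequence of designs, is used only for statements about length. Write $f=n/N$.

**Condition C.** There is one design stratum, and $|A|=n\to\infty$. For a fixed $\kappa>0$ there are constants $q_j$, the nominal inclusion probabilities, with

$$\sum q_j=n,\qquad \kappa f\le q_j\le\min(f/\kappa,\,1-\kappa),\tag{1.7}$$

such that $\max_j|\pi_j/q_j-1|\to0$ in probability. One unit with $\pi_j\in\{0,1\}$ may be omitted from the maximum.

Rejective, Sampford, successive and Pareto sampling satisfy Condition C whenever their nominal probabilities satisfy (1.7); see Lemma 2.4.

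**COROLLARY 1.3.** (a) *The inequality (1.3) holds for every nonnegative list and every design of Poisson type.*

(b) *Assume Condition C and $0\le x_j\le b$, with $b$, $d$ and $\alpha$ fixed, and take $\delta=1/\log n$. Then for every continuous function $\eta$ on $[0,1/\kappa]\times[0,1]^d$, with $\eta_j=\eta(q_j/f,\xi_j)$,*

$$U_{\alpha/2}-L_{\alpha/2}\le2z_{\alpha/2}\Big[\sum_{j=1}^N\Big(\frac1{q_j}-1\Big)(x_j-\eta_j)^2\Big]^{1/2}+o_P(N/\sqrt n).\tag{1.8}$$

The interval does not depend on $\eta$. With $\eta_j$ the best multiple of $q_j$, the sum in (1.8) is Hájek's (1964) asymptotic variance of the Horvitz–Thompson estimator in rejective sampling. With $\eta$ the regression function of a model, its expectation is the lower bound of Godambe and Joshi (1965). Section 5 shows that the corresponding length cannot be improved.

For a single stratum the bound can be relaxed to a closed form. Let $\mu=T/N$ and, as in Serfling (1974), $f_n^*=(n-1)/N$.

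**COROLLARY 1.4.** *Draw a simple random sample of size $n$, $2\le n<N$, from a nonnegative list. Let $\bar x_*$ and $s_*^2$ be the mean and variance (divisor $n-1$) of its $n-1$ smallest values. Then for $0<\alpha\le\frac12$,*

$$P\Big[\bar x_*-\mu>z_\alpha s_*\Big(\frac{1-f_n^*}{n-1}\Big)^{1/2}+\frac{\bar x_*\log(1/\alpha)}{n-1}\Big]\le\alpha.\tag{1.9}$$

The closest earlier work concerns a single sample. For independent observations, Vlassis and Thomas (2026) proved the validity of the test of Gaffke (2005), and Ming et al. (2026) proved the efficiency of the resulting interval. Zhu and Duchi (2026) and Orabona (2026) developed leave-one-out tests. The deletion of a unit in (1.2) is akin to theirs, and no novelty is claimed for the limit of one stratum sampled with replacement.

For simple random sampling, Bardenet and Maillard (2015) introduced the variance into Serfling's inequality. Shekhar and Ramdas (2026) used large deviation rates, and Martinez-Taboada and Ramdas (2026) gave betting intervals aimed at the Gaussian length. Rodríguez (2026) showed that Gaffke's statistic needs a correction without replacement, and supplied one.

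For stratified samples, Wendell and Schmee (1996) and Spertus, Sridhar and Stark (2024) obtain valid tests by maximizing over the unknown stratum totals. No such maximization occurs in (1.2). For unequal probabilities there are exponential inequalities (Bertail and Clémençon, 2019) and confidence sequences (Shekhar et al., 2023). We know of no earlier bound for these designs that combines (1.3) with (1.4) or (1.8).

Section 2 proves validity and Section 3 treats length. Section 4 contains Corollary 1.4 and further applications, and Section 5 deals with sharpness.

## 2. General results

Let $E_1,\dots,E_N$ be independent standard exponential variables. For real $u$, let $A_k(u)$ consist of the $n_k$ units of stratum $k$ having the smallest values of $E_j-ux_j$, and let $A(u)=\bigcup A_k(u)$. Then $A(0)$ is a stratified random sample.

Almost surely, the lines $u\mapsto E_j-ux_j$ are distinct and their crossing times are distinct and nonzero. So as $u$ increases, $A(u)$ changes finitely often. Each change replaces one unit by a unit of larger value from the same stratum.

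For $m<N$ values in $[0,b]$, put

$$M(u)=\frac1{B(m+1,N-m)}\int_{\max(0,-ub)}^\infty e^{-Ns}\prod_j(e^{s+ux_j}-1)\,ds.\tag{2.1}$$

With $\theta=1-e^{-s}$ we have $(e^{s+ux}-1)^+=(e^s-1)g(u,x,\theta)$. Hence in a proper stratum $M_k$ and $M_{k,i}$ both have the form (2.1), with $N=N_k$, $b=b_k$, and the product taken over $A_k$ or $A_k\setminus\{i\}$. In particular, within each stratum the maximum in (1.2) is attained at a unit of largest value.

The first two lemmas concern one proper stratum, and we drop the index $k$. Let $a$ be a fixed set of $n$ units, let $M$ and $M_i$ be computed from $a$, and write $h_l=s+ux_l$.

**LEMMA 2.1.** *For $u<0$,*

$$\tbinom Nn P[A(u)=a]\le e^{-uT}M(u),$$

*and for $u>0$ the reverse inequality holds.*

PROOF. Integrating over the $(n+1)$st smallest value $s$ of $E_l-ux_l$ gives

$$P[A(u)=a]=\int\#\{l\notin a:h_l>0\}\prod_{l\in a}(1-e^{-h_l})^+\prod_{l\notin a}e^{-h_l^+}\,ds.$$

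If $u<0$, the integrand vanishes for $s\le0$ and is at most $(N-n)e^{-Ns-uT}\prod_{l\in a}(e^{h_l}-1)^+$. If $u>0$, it equals this expression for $s>0$ and is nonnegative elsewhere. Finally, $(N-n)B(n+1,N-n)=1/\binom Nn$. □

**LEMMA 2.2.** *Let $i\in a$, $j\notin a$ and $x_i>x_j$. Let $J(u)$ be the defective density of the time at which the sample becomes $a$ through the replacement of $j$ by $i$. For $u<0$,*

$$J(u)\le(x_i-x_j)B(n,N-n+1)\,e^{-uT}M_i(u),$$

*and for $u>0$ the reverse inequality holds.*

PROOF. The replacement occurs at time $u$ and level $s$ exactly when $E_i=h_i$ and $E_j=h_j$, while $E_l<h_l$ for the other units of $a$ and $E_l>h_l$ for the remaining units. The map $(s,u)\mapsto(h_i,h_j)$ has Jacobian $x_i-x_j$ in absolute value. With $a'=a\setminus\{i\}$, therefore,

$$J(u)=(x_i-x_j)\int1\{h_i>0,\,h_j>0\}\prod_{l\in a'}(1-e^{-h_l})^+\prod_{l\notin a'}e^{-h_l^+}\,ds.$$

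Compare the integrand with $1\{h_i>0\}e^{-Ns-uT}\prod_{l\in a'}(e^{h_l}-1)^+$, as in Lemma 2.1. □

**LEMMA 2.3.** (a) *$K(t)$ is nondecreasing in $t$, and does not increase when a sampled value is raised.*

(b) *Suppose all strata are proper and, for each $k$, no unsampled value in stratum $k$ is below $b_k$. Then $K(T)=1$.*

PROOF. Raising a value, or lowering $t$, cannot decrease $e^{-ut}F_i(u)$ for $u>0$ and cannot increase it for $u<0$. This gives (a).

For (b), let $u<0$ and put $s=r-ub_k$ in (2.1). For sampled units $u(x_j-b_k)\ge0$, so

$$e^{r+u(x_j-b_k)}-1\ge e^{u(x_j-b_k)}(e^r-1).$$

It follows that

$$M_k(u)\ge\exp\Big\{u\Big[\sum_{A_k}x_j+(N_k-n_k)b_k\Big]\Big\}\ge e^{uT_k}.$$

The same holds for $M_{k,i}$ when $x_i=b_k$. For such an $i$, then, $Y_i(T)=\infty$. □

We recall the unequal probability designs.

- *Poisson sampling* includes the units independently, with probabilities $q_j$. *Rejective sampling* (Hájek, 1964) conditions it on $|A|=n$.
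- *Sampford's* (1967) design draws one unit with probabilities $q_j/n$. It then draws $n-1$ units with replacement, with probabilities proportional to $q_j/(1-q_j)$, and starts afresh unless all $n$ are distinct.
- *Order sampling* (Rosén, 1997) selects the $n<N$ smallest of independent keys with absolutely continuous distribution functions $G_j$. The usual choice is $G_j(t)=G(tG^{-1}(q_j))$. Taking $G(t)=t/(1+t)$ gives *Pareto sampling*. Taking $G(t)=1-e^{-t}$ gives *successive sampling*, in which units are drawn one at a time with probabilities proportional to the sizes $-\log(1-q_j)$. Any positive sizes can be rescaled so that $\sum q_j=n$.

**LEMMA 2.4.** *These designs, and independent combinations of them over strata, are of Poisson type. If (1.7) holds and $n\to\infty$, then rejective, Sampford, Pareto and successive sampling satisfy Condition C.*

PROOF. For Poisson and rejective sampling take $\pi=q$. For Sampford's design do the same, but set $\pi_j=1$ for the unit drawn first. For order sampling, condition on the $(n+1)$st smallest key $t^*$ and on its owner. Then (1.5) holds with $\pi_j=0$ for the owner and $\pi_j=G_j(t^*)$ for the other units. Auxiliary variables that were not recorded can be simulated given $A$.

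For the two stated choices of $G$ and small fixed $\varepsilon>0$, the ratios $G_j(1\pm\varepsilon)/q_j$ lie on either side of 1 and are bounded away from it, because $q_j\le1-\kappa$. Chebyshev's inequality for the number of keys below $1\pm\varepsilon$ gives $t^*\to1$ in probability. By concavity of $G$, the ratio $G_j(t^*)/q_j$ lies between 1 and $t^*$. □

Call a family of samples *increasing* if it is closed under the replacement of a unit by one of larger value from the same stratum.

**THEOREM 2.1.** *Let the list be nonnegative, let all strata be proper, and let $0<\alpha<1$. If $\mathcal R$ is increasing and $K(T)\le\alpha$ for every sample in $\mathcal R$, then $P[A\in\mathcal R]\le\alpha$.*

PROOF. Let $\tau=\inf\{u:A(u)\in\mathcal R\}$. For $u$ sufficiently negative, $A(u)$ satisfies the hypothesis of Lemma 2.3(b) and so lies outside $\mathcal R$. Thus $\tau>-\infty$. The path never leaves $\mathcal R$ after entering it, so $P[A\in\mathcal R]=P[\tau<0]$.

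An *entrance* is a triple $e=(a,i,j)$ in which $a\in\mathcal R$ is obtained from a sample outside $\mathcal R$ by replacing $j$ with a unit $i$ of larger value from the same stratum. When $\tau<\infty$ the path makes exactly one entrance, at time $\tau$. Otherwise it makes none.

Let $J_e$ be the defective density of the time of entrance $e$. By independence, $J_e$ is the product of the density in Lemma 2.2, for the stratum of $i$, and the probabilities in Lemma 2.1, for the other strata. Hence there is a constant $C_e>0$ such that, with $F_i$ computed from $a$,

$$J_e(u)\le C_ee^{-uT}F_i(u)\quad(u<0),\qquad J_e(u)\ge C_ee^{-uT}F_i(u)\quad(u>0).$$

Note that the stratum totals enter only through their sum. Since $K(T)\le\alpha$ at $a$,

$$(1-\alpha)\int_{-\infty}^0J_e\le(1-\alpha)C_eY_i(T)\le\alpha C_eZ_i(T)\le\alpha\int_0^\infty J_e.$$

Summing over $e$ gives $(1-\alpha)P[\tau<0]\le\alpha(1-P[\tau<0])$, which is the assertion. □

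The decomposition by entrances is in the spirit of the pivotal formula of Russo (1981).

PROOF OF COROLLARY 1.1. The first inequality follows from Lemma 2.3(a). A fully sampled stratum contributes a factor $e^{uT_k}$, which cancels its share of $e^{-uT}$. Discarding an unsampled stratum does not raise $T$, and so does not raise $K(T)$. If no proper stratum remains, $K(T)=1$. Otherwise apply Theorem 2.1 to $\{K(T)\le\alpha\}$, which is increasing by Lemma 2.3(a). □

**THEOREM 2.2.** *In a design of Poisson type, given $\pi$, $(p_j)$ and the number of sampled units in each cell, $A$ is a stratified random sample with the cells as strata.*

PROOF. By (1.5) and (1.6), given $\pi$ and the counts in the design strata, the joint probability of $a$ and $(p_j)$ is proportional to

$$\prod_j\nu_j(p_j)\prod_{j\in a}p_j\prod_{j\notin a}(1-p_j).\tag{2.2}$$

For fixed $(p_j)$, this depends on $a$ only through its cell counts. These counts also determine the counts in the design strata. □

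Corollary 1.3(a) follows by applying Corollary 1.1 conditionally. The device combines conditional post-stratification (Holt and Smith, 1979) with a mean-preserving splitting of inclusion probabilities (cf. Deville and Tillé, 1998).

## 3. Length of the confidence intervals

Consider (2.1). Let $\bar x$ be the mean of the $m$ values, with $\bar x=0$ if $m=0$. Write $y_j=x_j-\bar x$, $V=\sum y_j^2$ and $\ell(h)=\log(1-e^{-h})$. The substitution $r=s+u\bar x$ gives

$$\Psi(u):=e^{-uN\bar x}M(u)=E\Big[1\{r>r(u)\}\exp\sum_j\{\ell(r+uy_j)-\ell(r)\}\Big].\tag{3.1}$$

Here $\theta=1-e^{-r}$ has the Beta$(m+1,N-m)$ distribution, and $r(u)=\max\{u\bar x,u(\bar x-b)\}$ lies in $[0,|u|b]$. The letter $C$ denotes constants, which are absolute in the next lemma.

**LEMMA 3.1.** *$\Psi$ is log-concave, and $0\le\Psi\le\Psi(0)=1$. If $m\le1$, then $1-\Psi(u)\le(N|u|b)^{m+1}$. If $m\ge2$ and $\hat v=N(N-m)V/[m(m-1)]$, then*

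$$|\Psi(u)-e^{-u^2\hat v/2}|\le Cm(|u|Nb/m)^{5/2}.\tag{3.2}$$

PROOF. Since $\ell$ is concave and $\sum y_j=0$, the exponent in (3.1) is nonpositive. Also $\Psi$ is proportional to the integral over $r$ of $\exp\{\sum\ell(r+uy_j)-(N-m)r\}$, a log-concave function on the convex set $r>r(u)$. Marginals of log-concave functions are log-concave (Prékopa, 1973).

If $m\le1$, then $1-\Psi(u)\le P[\theta\le|u|b]\le(N|u|b)^{m+1}$.

Let $m\ge2$. Put $\omega=-\ell''(r)=\theta^{-2}-\theta^{-1}$ and $W=u^2V\omega/2$. For $t<m+1$,

$$E\theta^{-t}=\frac{\Gamma(m+1-t)\,\Gamma(N+1)}{\Gamma(m+1)\,\Gamma(N+1-t)}.\tag{3.3}$$

Hence $EW=u^2\hat v/2$ and $E\theta^{-5/2}\le C(N/m)^{5/2}$.

We have $|\ell'''(h)|\le C/h^3$. So when $r\ge2|u|b$, the exponent in (3.1) is within $Cm(|u|b/r)^3$ of $-W$. For every $r$, both $e^{-W}$ and the variable under the expectation in (3.1) lie in $[0,1]$. Their difference is therefore always at most $Cm(|u|b/r)^{5/2}$. Since $r\ge\theta$, the quantity $|\Psi(u)-Ee^{-W}|$ obeys the bound in (3.2).

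Next, Taylor's formula gives $|Ee^{-W}-e^{-EW}|\le2E|W-EW|^{5/4}$. For $m\ge4$, (3.3) gives $\operatorname{Var}\omega\le C(N/m)^4/m$, whence

$$E|\omega-E\omega|^{5/4}\le C(N/m)^{5/2}m^{-5/8}.$$

For $m=2,3$ the same bound follows from $\omega\le\theta^{-2}$. Since $V\le mb^2$, the proof is complete. □

**THEOREM 3.1.** *Consider a sequence of stratified samples of nonnegative values and numbers $\lambda>0$. Suppose that $\hat\sigma=O(\lambda)$ and that, summing over proper strata,*

$$\sum_{n_k\ge2}n_k(c_k/\lambda)^{5/2}+\sum_{n_k=1}(c_k/\lambda)^2\to0.\tag{3.4}$$

*Then $L_\alpha=\hat T-z_\alpha\hat\sigma+o(\lambda)$ for each fixed $0<\alpha<1$.*

PROOF. If no stratum is proper, then $L_\alpha=\hat T$ and $\hat\sigma=0$. Otherwise, passing to subsequences, assume $\hat\sigma/\lambda\to\rho$.

Choose a unit $i\in A_k$ of a proper stratum in any way along the sequence. Let $\hat T_i$ and $\hat\sigma_i^2$ be (1.1) computed without it. Then $|\hat T_i-\hat T|\le c_k$ and $|\hat\sigma_i^2-\hat\sigma^2|\le Cc_k^2$. The second bound is immediate for $n_k\le2$. For $n_k\ge3$, the deletion changes $V$, which is at most $n_kb_k^2$, by at most $b_k^2$, and it changes the coefficient of $V$ by at most $CN_k^2/n_k^3$. By (3.4), $\max c_k=o(\lambda)$.

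The function $\Psi^*(w)=e^{-w\hat T_i/\lambda}F_i(w/\lambda)$ is a product of functions (3.1). All factors lie in $[0,1]$, so the errors in Lemma 3.1 add, and (3.4) yields $\Psi^*(w)\to e^{-\rho^2w^2/2}$. At $t=\hat T-\beta\lambda$, the numbers $\lambda Y_i$ and $\lambda Z_i$ are the integrals of $e^{(\beta+o(1))w}\Psi^*(w)$ over the two half-lines.

Suppose $\rho>0$. Log-concavity gives $\Psi^*(w)\le\Psi^*(w_0)^{w/w_0}$ for $w/w_0\ge1$. With $|w_0|$ large, this justifies dominated convergence, and so $K(t)\to1-\Phi(\beta/\rho)$.

If $\rho=0$, Fatou's lemma and $\Psi^*\le1$ give $K(t)\to0$ for $\beta>0$ and $K(t)\to1$ for $\beta<0$. In either case the monotonicity of $K$ gives $(\hat T-L_\alpha)/\lambda\to z_\alpha\rho$. □

Corollary 1.2 is the case $\lambda=\hat\sigma$.

For unequal probabilities, let $p_{(k)}$ be the common value of $p_j$ in cell $k$. Under Condition C with $\delta=1/\log n$, the number of cells is $O(\log^{d+1}n)$ with probability tending to 1.

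**LEMMA 3.2.** *Under Condition C, for any uniformly bounded constants $e_j$,*

$$\sum_{j\in A}e_j=\sum_jq_je_j+o_P(n).\tag{3.5}$$

*If $\delta=1/\log n$, there are also numbers $\mu_k=N_kp_{(k)}(1+o_P(1))$, uniformly in $k$, such that with probability tending to 1*

$$|n_k-\mu_k|\le\mu_k^{1/2}\log n+\log^2n\quad\text{for all }k.\tag{3.6}$$

PROOF. Condition on $\pi$. By a subsequence argument we may treat the convergence in Condition C as deterministic.

By (2.2), the pairs $(1\{j\in A\},p_j)$ have a product law conditioned on $|A|=n$. Multiplying (2.2) by $\gamma^{|a|}$ leaves this conditional law unchanged. Choose $\gamma$ so that $|A|$ has mean $n$ under the resulting product law $P^*$. By (1.7), $\gamma\to1$.

A sum of independent indicators with integer mean has a mode at its mean (Darroch, 1964). Since $P^*[|A|<2n]\ge\frac12$, we get $P^*[|A|=n]\ge1/(4n)$. It thus suffices to bound the exceptional $P^*$-probabilities by $o(1/n)$.

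Under $P^*$, the sum $\sum_Ae_j$ has mean $\sum q_je_j+o(n)$. Given $(p_j)$, each $n_k$ is binomial, with a mean $\mu_k$ of the stated form. By Bernstein's inequality, a deviation of $\sqrt n\log n$ in the sum, or a failure of (3.6) in a given cell, has probability at most $2\exp(-\log^2n/C)$. □

PROOF OF COROLLARY 1.3(b). Let $\lambda=N/\sqrt n=\sqrt n/f$, and work on the event (3.6). The unit omitted in Condition C lies in an improper cell. For all other units, $p_j/q_j\to1$ uniformly.

From (3.6), $\mu_k\le2n_k+3\log^2n$. Hence

$$N_k\le Cf^{-1}\max(n_k,1)\log^2n.$$

So $c_k\le Cf^{-1}\log^2n$ in proper cells, both for the list $x_j$ and for the list $b-x_j$. This gives (3.4) for both lists. It also gives $\sum_{n_k=0}N_k=o(\lambda)$.

A cell contributes at most $2n_kc_k^2$ to $\hat\sigma^2$, so the cells with $\mu_k\le\log^3n$ contribute $o(\lambda^2)$ in all. In the remaining proper cells, uniformly over their units $j$,

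$$\frac{N_k(N_k-n_k)}{n_k(n_k-1)}=\frac{1-q_j}{q_j^2}+o(f^{-2}).$$

The numbers $\eta_j$ vary by $o(1)$ within such a cell, and the sample mean minimizes the sum of squared deviations. Therefore, using (3.5) in the last step,

$$\hat\sigma^2\le\sum_{j\in A}\frac{1-q_j}{q_j^2}(x_j-\eta_j)^2+o_P(\lambda^2)=\sum_j\Big(\frac1{q_j}-1\Big)(x_j-\eta_j)^2+o_P(\lambda^2).$$

In particular $\hat\sigma=O_P(\lambda)$. Theorem 3.1, applied to both lists, now gives

$$U_{\alpha/2}-L_{\alpha/2}=2z_{\alpha/2}\hat\sigma+b\sum_{n_k=0}N_k+o_P(\lambda),$$

and (1.8) follows. □

## 4. Other applications

(i) *The closed form for simple random sampling.* We first need a bound on gamma quantiles.

**LEMMA 4.1.** *Let $X$ have the gamma distribution with shape $v+1\ge1$ and scale 1. For $0<\alpha\le\frac12$,*

$$P[X>v+z_\alpha\sqrt v+\log(1/\alpha)]\le\alpha.$$

PROOF. For $z\ge0$ put $\Lambda=-\log(1-\Phi(z))$, $Q=v+z\sqrt v+\Lambda$ and $D(z)=1-\Phi(z)-P[X>Q]$.

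Berg and Pedersen (2006) proved that the median of the gamma distribution minus its shape parameter is a decreasing function of the shape. The median of $X$ is thus at most $v+\log2$, so $D(0)\ge0$. Also $D(\infty)=0$.

Write $D'=\Phi'\cdot(e^R-1)$, where $R=v\log Q-Q+\log Q'+z^2/2+\text{const}$. Let $\varepsilon=\Lambda'-z$, the mean excess of the normal law over $z$. Then $0<\varepsilon\le(2/\pi)^{1/2}$ and $\Lambda''=\Lambda'\varepsilon$. Differentiation gives

$$-QQ'R'=v(\Lambda-\varepsilon^2)+\sqrt v\,\Lambda(\varepsilon+\Lambda').$$

This is nonnegative, because $\Lambda\ge\log2>2/\pi$. Thus $D'$ can change sign only from positive to negative, and $D\ge0$. □

PROOF OF COROLLARY 1.4. On the event in (1.9) we have $\bar x_*>0$, and we rescale so that $\bar x_*=1$. Use (3.1) with the $m=n-1$ smallest sampled values, so that $y_j\ge-1$. Put

$$p=m/N,\qquad v=(1-p)V,\qquad \Delta=m(1-\mu),\qquad \chi(w)=-w-\log(1-w).$$

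The event says that $\Delta>z_\alpha\sqrt v+\log(1/\alpha)$. Also $K(T)=Y/(Y+Z)$, where $Y$ and $Z$ are the integrals of $e^{u\Delta/p}\Psi(u)$ over $u<0$ and $u>0$. We shall prove

$$Y\le p\int_{-\infty}^0e^{\Delta w-v\chi(w)}dw,\qquad Z\ge p\int_0^1e^{\Delta w-v\chi(w)}dw.\tag{4.1}$$

The change of variable $X=(v+\Delta)(1-w)$ then gives $K(T)\le P[X>v+\Delta]\le\alpha$, and Corollary 1.1 applies.

*The bound on $Z$.* The function $\omega(h)=-\ell''(h)=1/(4\sinh^2(h/2))$ is decreasing. Convexity of $\sinh$ on $[0,\infty)$ and the relation $\theta\coth(r/2)=1+e^{-r}\le2$ give

$$\omega(r-t\theta)\le\omega(r)/(1-t)^2,\qquad 0\le t<1.$$

Now $\chi''(t)=(1-t)^{-2}$ and $\theta^2\omega(r)=1-\theta$. By Taylor's formula, the exponent in (3.1) at $u=w\theta$, $0<w<1$, is therefore at least $-(1-\theta)V\chi(w)$. Such $u$ satisfy $r(u)=u<r$. Hence

$$Z\ge\int_0^1E\big[\theta\exp\{w\theta\Delta/p-(1-\theta)V\chi(w)\}\big]dw.$$

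The exponent is affine and increasing in $\theta$. Both $E\theta=(m+1)/(N+1)$ and $E\theta^2/E\theta=(m+2)/(N+2)$ exceed $p$. Jensen's inequality under the size-biased law of $\theta$ gives the bound.

*The bound on $Y$.* Let $\phi_u(r)=\sum\ell(r+uy_j)-(N-m)r$, on the set where all arguments of $\ell$ are positive, and let $r_u$ be its maximizer. The numbers $\ell'(r_u+uy_j)$ have average $\rho=(1-p)/p$. By the inequality of arithmetic and geometric means,

$$e^{\phi_u(r_u+t)-\phi_u(r_u)}=e^{-(N-m)t}\prod_j\{1+\ell'(r_u+uy_j)(1-e^{-t})\}\le e^{-(N-m)t}\{1+\rho(1-e^{-t})\}^m,$$

with equality when $u=0$. Integrating in $t$ gives $\log\Psi(u)\le\max\phi_u-\max\phi_0$.

Let $S(t)=(1+t)\log(1+t)-t\log t$. The tangent inequality for $\ell$ reads $\ell(h)\le th-S(t)$, and $\max\phi_0=-mS(\rho)$. Apply the tangent inequality to the $j$th term of $\phi_u$ with $t=\rho(1+\zeta y_j)$, where $0\le\zeta<1$.

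The function $-S''(t)=1/(t(1+t))$ is decreasing, and $-\rho^2S''(\rho(1-t))\le(1-p)/(1-t)^2$. Taylor's formula therefore gives

$$\log\Psi(-pw)\le v\{-w\zeta+\chi(\zeta)\},\qquad w>0.$$

At $\zeta=w/(1+w)$ the right side is $-v\chi(-w)$. This proves (4.1). □

As an illustration, take $N=1000$, $n=201$, $\alpha=.05$, values in $[0,1]$, and $\bar x_*=s_*=.2$. The bound from (1.9) lies at most $.028$ below the full sample mean. The margin from Serfling's exponential inequality is $.077$.

(ii) *Dichotomous lists.* Suppose there is one proper stratum and the values are 0 and 1. In Lemma 2.2, the conditions $h_i,h_j>0$ then force every $h_l$ to be positive, so both inequalities become equalities. Take for $\mathcal R$ the samples having at least the observed number of ones. The proof of Theorem 2.1, with Lemma 2.3(b) for the extreme case, shows that $K(T)$ is exactly the hypergeometric tail probability. In this case (1.2) is a form of the representation of Fisher's exact test due to Altham (1969).

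(iii) *Contrasts.* Suppose independent simple random samples are drawn from several lists with values in $[0,b]$, and a combination $\sum\beta_k\mu_k$ of their means is of interest. Replace a value $x$ in list $k$ by $\beta_kx/N_k$ if $\beta_k\ge0$, and by $|\beta_k|(b-x)/N_k$ otherwise. The new total differs from the combination by a known constant, so Corollaries 1.1 and 1.2 apply. This covers the Behrens–Fisher problem for bounded finite populations.

## 5. Sharpness considerations and open questions

To assess (1.8), assume Condition C and let the $x_j$ be random. Suppose they lie in $[0,b]$, are independent of each other and of the design variables, and have means $\eta_j$ and variances $v_j$. Assume that the Godambe–Joshi variance

$$\sigma_*^2=\sum v_j(1/q_j-1)$$

is at least a positive constant times $N^2/n$.

If $\eta_j=\eta(q_j/f,\xi_j)$ with $\eta$ continuous, Chebyshev's inequality shows that the sum in (1.8) is $\sigma_*^2(1+o_P(1))$. Our interval then has length at most $2z_{\alpha/2}\sigma_*(1+o_P(1))$. The constant cannot be reduced, even by a procedure that knows the model.

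**THEOREM 5.1.** *In this setting, let $I$ be any interval, possibly randomized, computed from the design variables and the sampled values. Suppose it covers $T$ with probability at least $1-\alpha$ for every list in $[0,b]^N$. If $P[\operatorname{length}(I)\le2z\sigma_*]\to1$, then $z\ge z_{\alpha/2}$.*

PROOF. Let $a_j=(1/q_j-1)/\sigma_*$, which is $O(n^{-1/2})$ uniformly in $j$. Under $P_t$, tilt the law of each $x_j$ by $e^{ta_jx}$. The coverage is still at least $1-\alpha$. Put

$$\Delta=\sum_{j\in A}a_j(x_j-\eta_j),\qquad W=\sigma_*^{-1}\sum_{j\notin A}(x_j-\eta_j).$$

Along a subsequence, $\sigma_*^{-2}\sum v_j(1-q_j)^2/q_j\to\rho\in[\kappa,1]$. By (3.5), in probability,

$$\sum_{j\in A}a_j^2v_j\to\rho,\qquad \sigma_*^{-1}\sum_{j\notin A}a_jv_j\to\rho,\qquad \sigma_*^{-2}\sum_{j\notin A}v_j\to1-\rho.$$

The summands of $\Delta$ and $W$ are uniformly small. Under $P_0$, therefore, $\Delta\to N(0,\rho)$ in law, and the log-likelihood ratio of the data is $t\Delta-\rho t^2/2+o_P(1)$. Under $P_t$, the conditional law of $W$ given the data tends to $N(\rho t,1-\rho)$.

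By contiguity, the bound on the length persists under $P_t$. Outside an event of vanishing probability, coverage thus implies $|W-\zeta|\le z$ for a statistic $\zeta$.

Take a further subsequence along which $(\Delta,\zeta)$ converges in law under $P_0$, allowing $\zeta$ to be infinite. By Le Cam's third lemma (van der Vaart, 1998, Theorem 6.6), the limit under $P_t$ has $\Delta\sim N(\rho t,\rho)$, and the law of $\zeta$ given $\Delta$ does not depend on $t$. The limit of $W$ is independent of this pair, and $P[|W-\zeta|\le z]\ge1-\alpha$ for every $t$.

Now average over $\rho t\sim N(0,\beta)$. Given $(\Delta,\zeta)$, the variable $W$ is then normal with variance $1-\rho+\rho\beta/(\rho+\beta)$. Letting $\beta\to\infty$ gives $2\Phi(z)-1\ge1-\alpha$. □

Neither constant in (1.9) can be lowered. For $z_\alpha$ this follows from the central limit theorem. For $\log(1/\alpha)$, take a list of ones with a proportion $c/n$ of zeros, and let $n\to\infty$ and $N/n\to\infty$. With probability tending to $e^{-c}$, the sample has $s_*=0$ and $\bar x_*-\mu=c/n$.

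Two questions remain. The randomization (1.6) is used because Lemma 2.3(a) relies on the symmetry of the units within a stratum, and a direct analogue of (1.2) for unequal probabilities would be preferable. Also, clusters observed in full may serve as units, but we have not obtained the corresponding results for multistage designs.
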